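\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\md}{\mathfrak d}
\newcommand{\up}{\mathfrak u_n}
\newcommand{\lo}{\mathfrak l_n}
\newcommand{\eb}{\bar{\mathfrak e}}
\newcommand{\eh}{\hat{\mathfrak e}_n}
\newcommand{\ec}{\check{\mathfrak e}_n}
\newcommand{\et}{\tilde{\mathfrak e}_n}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\dep}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Lipschitz Interpolation: Minimax Rates for an Unknown Noise Bound}
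\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence guarantee of Huang, Roberts and Calliess for the worst-case error bounds of Lipschitz interpolation takes the exact noise bound as an input. This paper studies how accurately that number can be learned. We consider an $\alpha$-H\"older target on $[0,1]^d$ with known constant and known exponent $\alpha\le1$, and i.i.d.\ inputs with a density bounded above and below. The noise is i.i.d.\ and bounded, and its unknown law has mass at least of order $t^\eta$ within distance $t$ of each end of its support. In the first part, we prove that the minimax rate for the noise bound is $n^{-2\alpha/(d+2\eta\alpha)}$ for $\eta<2+\frac d{2\alpha}$, that it stays at $(\log n/n)^{\alpha/(d+2\alpha)}$ throughout $2+\frac d{2\alpha}<\eta\le2+\frac d\alpha$, and that it is $n^{-1/\eta}$ for larger $\eta$. At the single value $\eta=2+\frac d{2\alpha}$, our bounds match only up to a factor $n^{o(1)}$. The largest residual of Lipschitz interpolation is rate optimal below this value and suboptimal above it, while one estimator attains all three rates without knowing $\eta$. In the second part, we show that the same rates give the smallest safety margin that a data-driven noise bound must carry if the error bounds are to contain the target with prescribed probability.
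\end{abstract}

\section{Introduction}

Regression methods used in safety-critical control are expected to return a set that contains the unknown dynamics as well as a prediction. Lipschitz interpolation, also called non-linear set membership or kinky inference \citep{MN04,Bel06,CRRM20}, builds such a set from two numbers: a Lipschitz constant $L$ of the target and a bound $\eb$ on the noise.

\citet{HRC23} analysed the method under stochastic noise that has mass at least of order $t^\eta$ within distance $t$ of $\pm\eb$. For $\alpha$-H\"older targets in dimension $d$, their Theorem 7 and Corollary 8 show that the predictor and its worst-case error bounds converge uniformly at the rate
\[
a_n=(\log n/n)^{\frac{\alpha}{d+\eta\alpha}}.
\]
Comparing $a_n$ with the rate of \citet{Sto82}, they arrive at an ``$\eta$-condition'' that favours Lipschitz interpolation for $\eta<2$ and local averaging for $\eta>2$.

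The two numbers enter this theory very differently. Any upper bound on the Lipschitz constant will do, but the noise bound has to be exact. If it is too large, the error bounds never close. If it is too small, they eventually exclude the target. Accordingly, Corollary 8 of \citet{HRC23} assumes that $\eb$ is known, and so does their Theorem 15 on learning the Lipschitz constant. We ask how far this assumption can be removed. Substituting their predictor for the target estimates $\eb$ at the rate $a_n$. This rate turns out not to be sharp for any $\eta$.

To the best of our knowledge, the minimax rate for the noise bound in non-parametric regression has not been determined before. Endpoint estimation has been studied for direct observations \citep{Hal82} and for observations with independent additive errors \citep{GT04}, and noise bounds have been estimated for linear systems \citep{LF20}. In our problem the endpoint is hidden by an unknown function, which can itself be partly learned from the same data. Work on boundary regression \citep{HVK09,JMR14,DNS19} uses similar tail conditions, but is concerned with the regression function or the distribution function of the errors.

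The closest analogue is estimation of the noise variance \citep{WBCL08}. Under random design and for $\alpha\le1$, differences between nearby observations give the optimal rate $n^{-1/2}\vee n^{-4\alpha/(d+4\alpha)}$ \citep{RLTV08,SGWH20,AL26}. The lower bound of \citet{SGWH20} uses input densities with gaps, and that of \citet{AL26} uses noise laws that vary with the input. We allow neither: our lower bounds hold for i.i.d.\ noise and for each fixed input density that is bounded above and below.

Under these assumptions, and with $L$ and $\alpha\le1$ known, we make the following contributions:
\begin{itemize}
\item \textbf{(Main Result)} We determine the minimax rate for $\eb$ up to constant factors for every $\eta\neq2+\frac d{2\alpha}$, and up to a factor $n^{o(1)}$ at that value (Theorem \ref{thm:main}). There are three regimes. In the middle one, the rate does not depend on $\eta$: learning the single number $\eb$ is as hard as estimating a whole regression function uniformly under Gaussian noise, including the logarithmic factor.
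\item The largest residual of Lipschitz interpolation estimates $\eb$ at the exact worst-case rate $n^{-2\alpha/(d+2\eta\alpha)}$ (Theorem \ref{thm:LI}). It is therefore optimal for $\eta<2+\frac d{2\alpha}$ and suboptimal for $\eta>2+\frac d{2\alpha}$. No transition occurs at $\eta=2$. Combining it with local averaging attains all three rates without knowledge of $\eta$ (Theorem \ref{thm:upper}).
\item If the error bounds are only required to hold with a prescribed probability, then $\eb$ can be replaced by a statistic without changing their convergence rate. The smallest possible expected excess of that statistic over $\eb$ obeys the same three rates, with the same exception at $\eta=2+\frac d{2\alpha}$ (Corollary \ref{cor:margin}).
\end{itemize}

As in \citet{HRC23}, the tail condition is only a lower bound and the noise law is otherwise unknown. Our lower bounds concern this class. They do not rule out faster rates when the shape of the noise law is known.

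\section{The Noise Bound Problem: Set-up \& Assumptions}

We observe $(s_i,y_i)$, $i=1,\dots,n$, where $y_i=f(s_i)+e_i$. The following three assumptions hold throughout.

\begin{ass}[Target function]\label{ass:f}
The input space is $\X=[0,1]^d$ with the metric $\md(x,x')=\|x-x'\|^\alpha$, where $\alpha\in(0,1]$ and $\|\cdot\|$ is an $\ell^r$-norm, $1\le r\le\infty$. For a known $L>0$, the target belongs to
\[
\Lip(L)=\{f:\X\to\mathbb R:\ |f(x)-f(x')|\le L\md(x,x')\text{ for all }x,x'\in\X\}.
\]
\end{ass}

\begin{ass}[Sampling]\label{ass:s}
The inputs are i.i.d.\ with a fixed law $\mu$ whose density on $\X$ takes values in $[\mu_-,\mu_+]\subset(0,\infty)$.
\end{ass}

For a law $Q$ whose support has extreme points $-\eb$ and $\eb=\eb(Q)$, write
\[
\tail_Q(t)=\min\bigl\{Q\bigl((\eb-t,\infty)\bigr),\ Q\bigl((-\infty,-\eb+t)\bigr)\bigr\}.
\]

\begin{ass}[Noise]\label{ass:e}
Fix $\eta,\gamma,\bar\epsilon,B>0$ with $\gamma\bar\epsilon^{\,\eta}\le1$. The noise variables are i.i.d.\ and independent of the inputs. Their law belongs to the class $\Q$ of laws as above with $0<\eb(Q)\le B$ and
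\[
\tail_Q(t)>\gamma t^\eta\qquad\text{for all }t\in(0,\bar\epsilon).
\]
\end{ass}

This is the noise model in Assumptions 1 and 2 of \citet{HRC23}, together with a crude prior bound $B$. The condition $\gamma\bar\epsilon^{\,\eta}\le1$ only excludes an empty class. The noise need not be symmetric or have mean zero.

We write $D=d/\alpha\ge1$. The notation $\sup_{f,Q}$ refers to $f\in\Lip(L)$ and $Q\in\Q$. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters above, unless stated otherwise. All bounds are asserted for sufficiently large $n$, and $\asymp$ denotes equality up to such constants.

\begin{defn}[Lipschitz interpolation]
Let
\[
\up(x)=\min_i\{y_i+L\md(x,s_i)\},\qquad \lo(x)=\max_i\{y_i-L\md(x,s_i)\}.
\]
The predictor is $\hat f_n=(\up+\lo)/2$, and its largest residual is $\eh=\max_i|y_i-\hat f_n(s_i)|$. The error bounds with noise parameter $T$ are $\lo-T$ and $\up+T$.
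\end{defn}

The next lemma identifies $\eh$ as the smallest noise bound that the data do not falsify. This notion comes from the validation step of \citet{MN04}.

\begin{lem}\label{lem:id}
Let $f\in\Lip(L)$.
\begin{enumerate}
\item[(i)] $\eh=\frac12\max_{i,j}\{y_i-y_j-L\md(s_i,s_j)\}$, and $0\le\eh\le\eb$.
\item[(ii)] $\lo-T\le f\le\up+T$ holds on $\X$ if and only if $T\ge\max_i|e_i|$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Denote the half maximum by $m$. For $g\in\Lip(L)$ we have $y_i-y_j-L\md(s_i,s_j)\le(y_i-g(s_i))-(y_j-g(s_j))$, so $m\le\max_i|y_i-g(s_i)|$. Taking $g=f$ and $g=\hat f_n$ gives $m\le\eb$ and $m\le\eh$. Conversely, $y_i-2m\le\up(s_i)\le y_i\le\lo(s_i)\le y_i+2m$, so $\eh\le m$.

(ii) We have $\up-f\ge\min_ie_i$, with equality at an input that has the smallest noise. In the same way, $\max_\X(\lo-f)=\max_ie_i$.
\end{proof}

\section{Convergence Rates and Lower Bounds}

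We begin with the estimator that Lipschitz interpolation provides by itself. Uniform estimation of $f$ needs extreme noise values near every point of $\X$. Estimation of $\eb$ needs only one pair of nearby inputs, anywhere in $\X$, whose noise values lie near opposite ends of the support.

\begin{thm}\label{thm:LI}
Under Assumptions \ref{ass:f}--\ref{ass:e}, for every $\eta>0$,
\[
\sup_{f,Q}\E|\eh-\eb|\asymp n^{-\frac{2\alpha}{d+2\eta\alpha}}.
\]
\end{thm}

For $0<t\le1$, the \emph{$t$-grid} is the partition of $\X$ into $K_t=\lceil d\,t^{-1/\alpha}\rceil^d\asymp t^{-D}$ equal cubes. Each cube has $\md$-diameter at most $t$.

\begin{proof}
Let $0<t\le t_n:=n^{-1/(D+\eta)}$. Suppose that a cube of the $t$-grid contains inputs $s_i,s_j$ with $e_i>\eb-t$ and $e_j<-\eb+t$. Then Lemma \ref{lem:id} gives $\eb-\eh\le(1+L)t$.

Take two disjoint subsamples of size $\lfloor n/2\rfloor$ and extend each to an infinite i.i.d.\ sequence. Keep the first $N_1$ and $N_2$ terms, where $N_1,N_2$ are independent Poisson variables of mean $n/4$. With probability at least $1-2e^{-cn}$, only actual observations are kept. In each cube, count the kept terms of the first sequence with noise above $\eb-t$, and those of the second with noise below $-\eb+t$. These $2K_t$ counts are independent Poisson variables with means at least $cnt^{D+\eta}$. Since $nt^{D+\eta}\le1$, each is positive with probability at least $cnt^{D+\eta}$. Hence
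\[
\PP\bigl(\eb-\eh>(1+L)t\bigr)\le\exp(-cn^2t^{D+2\eta})+2e^{-cn}.
\]
Using $0\le\eb-\eh\le B$ and $n^2t_n^{D+2\eta}=t_n^{-D}$, we obtain
\[
\E(\eb-\eh)\le(1+L)\int_0^\infty e^{-cn^2t^{D+2\eta}}dt+Be^{-ct_n^{-D}}+Ce^{-cn}\le Cn^{-\frac2{D+2\eta}}.
\]

For the converse, take $f=0$ and start from the symmetric law with $\PP(|e|>1-t)=t^\eta$ for $t\in[0,1]$. By Lemma \ref{lem:scale}, a fixed rescaling of this law belongs to $\Q$. For $t<\eb/2$, the event $\eb-\eh<t$ requires a pair $i\ne j$ with $e_i>\eb-2t$, $e_j<-\eb+2t$ and $L\md(s_i,s_j)<2t$. Its probability is at most $Cn^2t^{D+2\eta}$, which is below $1/2$ for $t=cn^{-2/(D+2\eta)}$.
\end{proof}

For large $\eta$ such pairs are rare, and it is better to remove $f$ by averaging. Put
\[
b_n=(\log n/n)^{\frac{\alpha}{d+2\alpha}},\qquad \eta_1=2+\frac d{2\alpha},\qquad\eta_2=2+\frac d\alpha,
\]
and define
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
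n^{-\frac{2\alpha}{d+2\eta\alpha}},&0<\eta\le\eta_1,\\
b_n,&\eta_1<\eta\le\eta_2,\\
n^{-1/\eta},&\eta>\eta_2.
\end{cases}
\end{equation}

\begin{defn}[Combined estimator]
Let $n_i$ be the number of inputs in the cube of the $b_n$-grid that contains $s_i$, and let $\bar y_i$ be the average of their outputs. With $\beta_i=Lb_n+B\sqrt{6\log n/n_i}$, set
\[
\ec=\tfrac12\max_{i,j}\{(y_i-\bar y_i)-(y_j-\bar y_j)-\beta_i-\beta_j\},\qquad
\et=\min\{B,\max\{\eh,\ec\}\}.
\]
\end{defn}

This estimator does not use $\eta$, $\gamma$, $\bar\epsilon$ or $\mu$.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{ass:f}--\ref{ass:e}, for every $\eta>0$, we have $\sup_{f,Q}\E|\et-\eb|\le Cr_n$.
\end{thm}
\begin{proof}
Apply Hoeffding's inequality to the average noise in each of the at most $n$ occupied cubes, conditionally on the inputs. With probability at least $1-2n^{-2}$,
\[
|(y_i-\bar y_i)-(e_i-\E e_1)|\le\beta_i\qquad\text{for all }i.
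\]
The expected number of inputs in each cube is at least $cnb_n^D=c\log n/b_n^2$. By Chernoff's bound and a union bound, $\max_i\beta_i\le Cb_n$ with probability at least $1-n^{-2}$. When both events occur,
\[
0\le\eb-\ec\le\eb-\tfrac12(\max_ie_i-\min_ie_i)+Cb_n,
\qquad
0\le\eb-\et=\min\{\eb-\eh,\eb-\ec\}.
\]
Otherwise $|\et-\eb|\le B$. Moreover,
\[
\E(\eb-\max_ie_i)\le\int_0^{\bar\epsilon}e^{-n\gamma t^\eta}dt+2Be^{-n\gamma\bar\epsilon^{\,\eta}}\le Cn^{-1/\eta},
\]
and the minimum is treated in the same way. With Theorem \ref{thm:LI}, this gives
\[
\E|\et-\eb|\le C\min\bigl\{n^{-\frac2{D+2\eta}},\ b_n+n^{-1/\eta}\bigr\}+3Bn^{-2}\le Cr_n.\qedhere
\]
\end{proof}

The estimator $\et$ uses only extreme pairs and extreme residuals. One might hope to improve it by using larger clusters of inputs, or by deconvolving the estimation error from the residuals. Our main result shows that no method improves the rate, except possibly by a factor $n^{o(1)}$ at $\eta=\eta_1$. Let
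\[
\mathcal R_n=\inf_T\sup_{f,Q}\E|T-\eb(Q)|,
\]
where $T$ ranges over all statistics. These may depend on $\mu$ and on all the parameters of the model.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:f}--\ref{ass:e} hold, and let $r_n$ be given by \eqref{eq:rate}. If $\eta\ne\eta_1$, then
\[
\mathcal R_n\asymp r_n.
\]
If $\eta=\eta_1$, then for every $\epsilon>0$ and all sufficiently large $n$, we have $n^{-\epsilon}r_n\le\mathcal R_n\le Cr_n$.
\end{thm}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. The lower bounds are proved in Appendix \ref{app:main}.
\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c|c|c|c||}
\hline
Range & From \citet{HRC23} & Rate of $\eh$ & Minimax rate\\
\hline\hline
$\eta<\eta_1$ & $O(a_n)$ & $n^{-\frac{2\alpha}{d+2\eta\alpha}}$ & $n^{-\frac{2\alpha}{d+2\eta\alpha}}$\\
\hline
$\eta=\eta_1$ & $O(a_n)$ & $n^{-\frac{\alpha}{d+2\alpha}}$ & $n^{-\frac{\alpha}{d+2\alpha}+o(1)}$\\
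\hline
$\eta_1<\eta\le\eta_2$ & $O(a_n)$ & $n^{-\frac{2\alpha}{d+2\eta\alpha}}$ & $(\log n/n)^{\frac{\alpha}{d+2\alpha}}$\\
\hline
$\eta>\eta_2$ & $O(a_n)$ & $n^{-\frac{2\alpha}{d+2\eta\alpha}}$ & $n^{-1/\eta}$\\
\hline
\end{tabular}
\caption{Rates for estimating $\eb$. The second column follows from the uniform rate $a_n$ and the inequality $|\eh-\max_i|e_i||\le\|\hat f_n-f\|_\infty$. The last two columns are Theorems \ref{thm:LI} and \ref{thm:main}.}
\label{tab:rates}
\end{table}

Table \ref{tab:rates} summarises the results. They give the following $\eta$-condition for the noise bound.
\begin{itemize}
\item \underline{For $\eta<\eta_1$}: Lipschitz interpolation is rate optimal. For $d=\alpha=\eta=1$, the rate is $n^{-2/3}$, whereas $a_n=(\log n/n)^{1/2}$. This regime includes $2<\eta<\eta_1$, where the $\eta$-condition for estimating $f$ already favours averaging.
\item \underline{For $\eta_1<\eta\le\eta_2$}: the residuals of a local average are rate optimal, and Lipschitz interpolation loses a power of $n$. Within this interval, a stronger tail assumption does not improve the rate.
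\item \underline{For $\eta>\eta_2$}: the rate is the one that the sample extremes would achieve if the noise were observed directly.
\end{itemize}

All three lower bounds use the method of two fuzzy hypotheses \citep{Tsy09}. The third is elementary. In the first two, both hypotheses have the same random target and only the noise law changes.

For $\eta<\eta_1$, the noise laws differ near their endpoints by a finite difference of high order. This is a form of moment matching, as in \citet{LNS99} and \citet{WBCL08}. The target is a sum of flat-topped bumps, a shape also used by \citet{SGWH20}, here superposed over many scales. We replace the noise variables one at a time, as in Lindeberg's method. Each replacement is hidden at a scale where the neighbouring observations say little about the target. Choosing this scale separately for each observation is what yields a bound that is sharp up to constants.

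For $\eta_1<\eta\le\eta_2$, the observations at the endpoints are fewer than the square root of the number of bumps. This is the sparse regime of mixture detection \citep{Ing97,DJ04}. We show by a change of variables that each such observation can be explained as an ordinary observation on a bump of a different height.

\section{Removing the Noise Bound Assumption}

We return to the error bounds $\lo-T$ and $\up+T$. With $T=\eb$, these are the bounds in Corollary 8 of \citet{HRC23}.

\begin{defn}[Safety margin]
A statistic $T$ is \emph{$\delta$-valid} if
\[
\PP(\lo-T\le f\le\up+T\text{ on }\X)\ge1-\delta\qquad\text{for all }f\in\Lip(L),\ Q\in\Q.
\]
The smallest safety margin is $\mathcal M_n(\delta)=\inf_T\sup_{f,Q}\E(T-\eb(Q))_+$, where $T$ ranges over the $\delta$-valid statistics.
\end{defn}

Thus $\mathcal M_n(\delta)$ measures how far each error bound has to be moved outwards because $\eb$ is unknown.

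\begin{cor}\label{cor:margin}
Suppose that Assumptions \ref{ass:f}--\ref{ass:e} hold, and fix $\delta\in(0,1/2]$. There is a $\delta$-valid statistic $T_n$, depending on the parameters of the model, with $\sup_{f,Q}\E|T_n-\eb|\le Cr_n/\delta$. If $\eta\ne\eta_1$, then
\[
cr_n\le\mathcal M_n(\delta)\le Cr_n/\delta.
\]
If $\eta=\eta_1$, the same holds with $cr_n$ replaced by $n^{-\epsilon}r_n$, for every $\epsilon>0$ and sufficiently large $n$.
\end{cor}
\begin{proof}
Let $T_n=\et+C_0r_n/\delta$, where $C_0$ is the constant of Theorem \ref{thm:upper}. Markov's inequality gives $\PP(T_n<\eb)\le\delta$, so $T_n$ is $\delta$-valid by Lemma \ref{lem:id}(ii). The upper bounds follow from Theorem \ref{thm:upper}. The lower bounds are proved together with those of Theorem \ref{thm:main} in Appendix \ref{app:main}.
\end{proof}

The error bounds built from $T_n$ and from $\eb$ differ by $|T_n-\eb|$ at every point. Since $r_n=o(a_n)$ for every $\eta$, the former also converge at the rate $a_n$. The price of not knowing $\eb$ is a confidence level in place of certainty, and an additive margin of the size given by Corollary \ref{cor:margin}.

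\section{Conclusion}

We have determined how well the noise bound of Lipschitz interpolation can be learned from i.i.d.\ data when the H\"older class is known. Apart from one value of $\eta$, the minimax error and the smallest safety margin are now known up to constant factors. For this task, the threshold between Lipschitz interpolation and local averaging lies at $\eta=2+\frac d{2\alpha}$. The lower bounds also apply to methods that do not know $L$. In particular, they limit the accuracy of any estimate of the parameter $2\eb$ used by the LACKI rule of \citet{CRRM20}.

Two questions remain open. The first is the exact order at $\eta=2+\frac d{2\alpha}$, where we have found only the exponent. The second is the rate when the inputs are generated by a closed loop, since a controller can create nearby inputs on purpose.

\begin{thebibliography}{99}
\small

\bibitem[Aronow and Lopatto(2026)]{AL26}
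P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

\bibitem[Beliakov(2006)]{Bel06}
G.~Beliakov. Interpolation of Lipschitz functions. \emph{J. Comput. Appl. Math.}, 196:20--44, 2006.

\bibitem[Calliess et~al.(2020)]{CRRM20}
J.-P. Calliess, S.~J. Roberts, C.~E. Rasmussen and J.~Maciejowski. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. \emph{Automatica}, 122:109216, 2020.

\bibitem[Donoho and Jin(2004)]{DJ04}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994, 2004.

\bibitem[Drees et~al.(2019)]{DNS19}
H.~Drees, N.~Neumeyer and L.~Selk. Estimation and hypotheses testing in boundary regression models. \emph{Bernoulli}, 25:424--463, 2019.

\bibitem[Goldenshluger and Tsybakov(2004)]{GT04}
A.~Goldenshluger and A.~Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statist. Probab. Lett.}, 68:39--49, 2004.

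\bibitem[Hall(1982)]{Hal82}
P.~Hall. On estimating the endpoint of a distribution. \emph{Ann. Statist.}, 10:556--568, 1982.

\bibitem[Hall and Van~Keilegom(2009)]{HVK09}
P.~Hall and I.~Van~Keilegom. Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli}, 15:614--633, 2009.

\bibitem[Huang et~al.(2023)]{HRC23}
J.~W. Huang, S.~Roberts and J.-P. Calliess. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039, 2023.

\bibitem[Ingster(1997)]{Ing97}
Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6:47--69, 1997.

\bibitem[Jirak et~al.(2014)]{JMR14}
M.~Jirak, A.~Meister and M.~Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, 42:1970--2002, 2014.

\bibitem[Last and Penrose(2017)]{LP17}
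G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lauricella and Fagiano(2020)]{LF20}
M.~Lauricella and L.~Fagiano. Set membership identification of linear systems with guaranteed simulation accuracy. \emph{IEEE Trans. Automat. Control}, 65:5189--5204, 2020.

\bibitem[Lepski et~al.(1999)]{LNS99}
O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[Milanese and Novara(2004)]{MN04}
M.~Milanese and C.~Novara. Set membership identification of nonlinear systems. \emph{Automatica}, 40:957--975, 2004.

\bibitem[Robins et~al.(2008)]{RLTV08}
J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS, 2008.

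\bibitem[Rosenthal(1970)]{Ros70}
H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem[Shen et~al.(2020)]{SGWH20}
Y.~Shen, C.~Gao, D.~Witten and F.~Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 48:3589--3618, 2020.

\bibitem[Stone(1982)]{Sto82}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang et~al.(2008)]{WBCL08}
L.~Wang, L.~D. Brown, T.~T. Cai and M.~Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.}, 36:646--664, 2008.

\end{thebibliography}

\appendix

\section{Proof of the Lower Bounds in Theorem \ref{thm:main} and Corollary \ref{cor:margin}}\label{app:main}

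We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and $P(\Phi)=\int\Phi\,dP$.

\subsection{Reduction to testing}

\begin{defn}\label{def:hard}
A positive sequence $(h_n)$ is \emph{hard for $\eta$} if there is $c_1>0$ with the following property. For every $L_0>0$ there is $c_0>0$ such that, with $h=c_0h_n$ and for all large $n$, there are laws $Q_0,Q_1$ and random functions $W_0,W_1$ satisfying:
\begin{enumerate}
\item[(H1)] The support of $Q_\theta$ has extreme points $\pm\eb_\theta$, where $0<\eb_0<\eb_1=\eb_0+h\le2$. Moreover, $\tail_{Q_\theta}(t)\ge c_1t^\eta$ on $(0,1]$ for $\theta=0,1$, and $nQ_1(\{-\eb_1,\eb_1\})\to\infty$.
\item[(H2)] $\PP(W_\theta\in\Lip(L_0))\to1$ for $\theta=0,1$.
\item[(H3)] $\TV(P_0,P_1)\le1/4$. Here $P_\theta$ is the law of the data when the noise law is $Q_\theta$ and the target is $W_\theta$, drawn independently of the inputs and the noise.
\end{enumerate}
\end{defn}

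\begin{lem}\label{lem:red}
If $(h_n)$ is hard for $\eta$, then there is $c>0$ such that, for large $n$, $\mathcal R_n\ge ch_n$ and $\mathcal M_n(\delta)\ge ch_n$ for all $\delta\le1/2$.
\end{lem}
\begin{proof}
Let $\varsigma$ be the factor that Lemma \ref{lem:scale} associates with $c_1$, and take $L_0=L/\varsigma$. Multiply the targets and the noise by $\varsigma$. The noise laws now belong to $\Q$, the targets belong to $\Lip(L)$ with probability tending to one, and (H3) is unchanged.

Let $T$ be a statistic and put $m=\varsigma(\eb_0+\eb_1)/2$. By (H3), $P_0(T\ge m)+P_1(T<m)\ge3/4$. So for some $\theta$, we have $|T-\varsigma\eb_\theta|\ge\varsigma h/2$ with $P_\theta$-probability at least $3/8$. By (H2), this event has probability at least $1/4$ for some fixed target in $\Lip(L)$. Hence $\mathcal R_n\ge\varsigma h/8$.

Now let $T$ be $\delta$-valid. Under the hypothesis $\theta=1$, Lemma \ref{lem:id}(ii) and (H2) give $T\ge\max_i|e_i|$ with probability at least $1/2-o(1)$. By (H1), $\max_i|e_i|=\varsigma\eb_1$ with probability tending to one. Therefore $P_1(T\ge\varsigma\eb_1)\ge1/2-o(1)$, and so $P_0(T\ge\varsigma\eb_0+\varsigma h)\ge1/4-o(1)$. Using (H2) again, we get $\mathcal M_n(\delta)\ge\varsigma h/8$.
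\end{proof}

Propositions \ref{prop:1}, \ref{prop:2} and \ref{prop:3} below show that $(r_n)$ is hard whenever $\eta\ne\eta_1$. A sequence that is hard for $\eta_0$ is hard for every $\eta>\eta_0$, because $t^{\eta_0}\ge t^\eta$ on $(0,1]$. The case $\eta=\eta_1$ therefore follows from Proposition \ref{prop:1} with $\eta_0<\eta_1$ sufficiently close to $\eta_1$. It remains to prove the three propositions. In their proofs, constants may depend on $L_0$ but never on $c_0$, while the threshold for ``large $n$'' may depend on both.

We use the following bumps. Let $\psi(x)=(1-2\operatorname{dist}_\infty(x,[0,1]^d))_+$. For $\rho>0$ and $v\in\V_\rho:=\{0,\dots,\lfloor1/\rho\rfloor\}^d$, put
\[
\psi_{\rho,v}(x)=\psi(x/\rho-v),\qquad S_{\rho,v}=\X\cap\rho\bigl(v+[0,1)^d\bigr),\qquad U_{\rho,v}=\X\cap\rho\bigl(v+(-\tfrac12,\tfrac32)^d\bigr).
\]
The sets $S_{\rho,v}$ partition $\X$. The bump $\psi_{\rho,v}$ equals one on $S_{\rho,v}$ and vanishes on $\X\setminus U_{\rho,v}$. We have $\mu(U_{\rho,v})\le\mu_+(2\rho)^d$. Sets $U_{\rho,v}$ with distinct indices that agree modulo $2$ are disjoint, so each point lies in at most $2^d$ of these sets. Since $|\psi(x)-\psi(x')|\le2\|x-x'\|_\infty^\alpha$, it follows that
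\begin{equation}\label{eq:bump}
\max_v|w_v|\le\tau\quad\Longrightarrow\quad\sum_vw_v\psi_{\rho,v}\in\Lip(2^{d+2}\tau\rho^{-\alpha}).
\end{equation}

\subsection{The first regime}

\begin{prop}\label{prop:1}
If $0<\eta<2+D/2$, then $(n^{-2/(D+2\eta)})$ is hard for $\eta$.
\end{prop}
\begin{proof}
The assumption allows us to choose $\eta'$ with $\max\{0,\eta-D/2\}<\eta'<\min\{\eta,2\}$. Put $\kappa=D/2+\eta'-\eta>0$. Choose integers $m$ and $k$, depending only on $D$ and $\eta$, such that
\begin{equation}\label{eq:mk}
2m>\eta,\qquad m\kappa>D/2,\qquad k>m(2D+2).
\end{equation}
In particular, $k>2D+\eta$. Let $h=c_0n^{-2/(D+2\eta)}$ with $c_0\le1$, and let $p=h^\eta$. Then
\begin{equation}\label{eq:np}
np=c_0^{D/2+\eta}h^{-D/2},\qquad nh^{D+\eta'}\le h^\kappa.
\end{equation}

\emph{Step 1: the noise laws.} Let $\varphi$ be the probability density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. Take independent variables $Z\sim\varphi$, a uniform sign $\varepsilon$, and $\sigma\in(0,1/3]$ with $\PP(\sigma\le t)=(3t)^\eta$. Let $Q_*$ be the law of $\varepsilon(1-2\sigma)+\sigma Z$. It is symmetric and concentrated on $(-1,1)$, and $Q_*((1-t,1))\ge t^\eta/2$ for $t\le1$.

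For $\theta\in\{0,1\}$, let $X_\theta$ be independent of $\varepsilon$, with $\PP(X_\theta=r)=2^{1-k}\binom kr$ for those $r\in\{0,\dots,k\}$ that have the parity of $k-1+\theta$. Define
\[
Q_\theta=(1-p)Q_*+p\,\mathrm{Law}\bigl(\varepsilon(1+hX_\theta)\bigr),\qquad\eb_\theta=1+(k-1+\theta)h.
\]
Each of the points $\pm\eb_\theta$ carries mass at least $2^{-k}p$. For $t\le2kh$, this gives $\tail_{Q_\theta}(t)\ge2^{-k}(t/(2k))^\eta$. For $2kh<t\le1$, we have $\eb_\theta-t\le1-t/2$, so $\tail_{Q_\theta}(t)\ge(t/2)^\eta/4$. As $np\to\infty$, (H1) holds with $c_1$ depending only on $D$ and $\eta$.

A variable with either law can be written as $e_l=g_l+\sigma_lZ_l$, where $Z_l\sim\varphi$ is independent of the \emph{label} $(g_l,\sigma_l)$, and $\sigma_l=0$ in the atomic component. With the convention $\tau/0=\infty$, for all $\tau\ge h$,
\begin{equation}\label{eq:mom}
\E\min\{1,\tau/\sigma_l\}^2\le C\tau^{\eta'},\qquad\E\min\{1,\tau/\sigma_l\}^{2m}\le C\tau^\eta.
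\end{equation}
Indeed, the first expectation is at most $p+\tau^{\eta'}\E\sigma^{-\eta'}$, and the second is at most $p+(3\tau)^\eta\int_0^1u^{-\eta/(2m)}du$.

\emph{Step 2: the target.} Let $J=\lceil\log_2(1/h)\rceil$, $\tau_j=2^jh$ and $\rho_j^\alpha=2^{d+3}4^jh/L_0$. With independent $\xi_{j,v}\sim\varphi$, set
\[
W_0=W_1=W=\sum_{j=0}^J\tau_j\sum_{v\in\V_{\rho_j}}\xi_{j,v}\psi_{\rho_j,v}.
\]
By \eqref{eq:bump}, level $j$ belongs to $\Lip(2^{-j-1}L_0)$. So $W\in\Lip(L_0)$, and (H2) holds.

\emph{Step 3: replacing one noise variable.} Let $P^{(i)}$ be the law of the data when $e_1,\dots,e_i$ have law $Q_1$ and the remaining noise variables have law $Q_0$. Fix $i\in\{1,\dots,n\}$ and a measurable function $\Phi$ of the data with values in $[0,1]$. Condition on all inputs, on the labels of the $e_l$ with $l\ne i$, and on an independent uniform sign $\varepsilon$. Let $G(u)$ be the conditional expectation of $\Phi$ when $y_i$ is replaced by $W(s_i)+\varepsilon+u$. The component $Q_*$ of $e_i$ cancels, so
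\begin{equation}\label{eq:hyb}
P^{(i)}(\Phi)-P^{(i-1)}(\Phi)=2^{1-k}p\,\E\Delta,\qquad\Delta:=\sum_{r=0}^k(-1)^{k-r}\binom krG(r\varepsilon h).
\end{equation}

For each $j$, let $v(j)$ be the index with $s_i\in S_{\rho_j,v(j)}$. Define
\[
\Sigma_j=\sum_{l\ne i}\zeta_{j,l},\qquad\zeta_{j,l}=\mathbf 1\{s_l\in U_{\rho_j,v(j)}\}\min\{1,\tau_j/\sigma_l\}^2.
\]
Suppose that $\Sigma_j<1$. Then all $l\ne i$ with $s_l\in U_{\rho_j,v(j)}$ have $\sigma_l>\tau_j$, and the sum of $\sigma_l^{-2}$ over these $l$ is less than $\tau_j^{-2}$. Consider the translation
\[
\xi_{j,v(j)}\mapsto\xi_{j,v(j)}+\frac u{\tau_j},\qquad Z_l\mapsto Z_l-\frac{u\,\psi_{\rho_j,v(j)}(s_l)}{\sigma_l}\quad\text{for these }l.
\]
It adds $u$ to $y_i$ and leaves every other observation unchanged. Its direction vector has squared Euclidean norm at most $2\tau_j^{-2}$. Lemma \ref{lem:smooth} therefore gives
\[
|\Delta|\le h^k\sup_u|G^{(k)}(u)|\le C(h/\tau_j)^k=C2^{-jk}.
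\]
We also always have $|\Delta|\le2^k$. If $j$ is the first level with $\Sigma_j\ge1$, use this last bound when $j=0$, and use level $j-1$ when $j>0$. If there is no such level, use level $J$. In all cases,
\begin{equation}\label{eq:delta}
|\Delta|\le Ch^k+C\sum_{j=0}^J2^{-jk}\mathbf 1\{\Sigma_j\ge1\}.
\end{equation}

\emph{Step 4: summation.} Given $s_i$, the variables $\zeta_{j,l}$, $l\ne i$, are independent and non-negative. For such variables, the inequality of \citet{Ros70} states that
\[
\E\Bigl(\sum_l\zeta_l\Bigr)^m\le C_m\Bigl\{\Bigl(\sum_l\E\zeta_l\Bigr)^m+\sum_l\E\zeta_l^m\Bigr\}.
\]
We have $\mu(U_{\rho_j,v})\le C(4^jh)^D$. Markov's inequality, \eqref{eq:np} and \eqref{eq:mom} now give
\begin{align*}
\PP(\Sigma_j\ge1)&\le C\bigl(n(4^jh)^D\tau_j^{\eta'}\bigr)^m+Cn(4^jh)^D\tau_j^\eta\\
&\le C2^{jm(2D+2)}h^{m\kappa}+C2^{j(2D+\eta)}nh^{D+\eta}.
\end{align*}
Insert this in \eqref{eq:delta}. Both geometric series converge by \eqref{eq:mk}, so $\E|\Delta|\le C(h^k+h^{m\kappa}+nh^{D+\eta})$. Summing \eqref{eq:hyb} over $i$ and using \eqref{eq:np}, we obtain
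\[
\TV(P_0,P_1)\le C\bigl(h^{k-D/2}+h^{m\kappa-D/2}+n^2h^{D+2\eta}\bigr)=o(1)+Cc_0^{D+2\eta}.
\]
A small choice of $c_0$ gives (H3).
\end{proof}

\subsection{The second regime}

\begin{prop}\label{prop:2}
If $2+D/2<\eta\le2+D$, then $(b_n)$ is hard for $\eta$.
\end{prop}
\begin{proof}
Let $h=c_0b_n$, so that $nh^{D+2}=c_0^{D+2}\log n$. The symbols $\kappa,J,k,p$ take new values in this proof:
\[
\kappa=\min\Bigl\{1,\frac{2\eta-4-D}8\Bigr\},\quad J=\Bigl\lceil\frac{2\eta}\kappa\Bigr\rceil,\quad a=2^{J+3}h,\quad k=\frac\kappa2\log_2\frac1h,\quad p=a^\eta.
\]
Thus $a$ is a constant multiple of $h$, and
\begin{equation}\label{eq:kappa}
2\eta-4\ge D+8\kappa,\qquad2+\kappa\le\eta,\qquad(8h/a)^k=h^{J\kappa/2}\le h^\eta.
\end{equation}

\emph{Step 1: the noise laws.} Call $\dep z=1-|z|$ the \emph{depth} of $z\in(-1,1)$. Define a probability density on $(-1,1)$ by
\[
q(z)=\bar q(\dep z),\qquad\bar q(x)=c_h\,x^{1+\kappa}\min\{1,x/a\}^k\quad(0<x\le1).
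\]
The normalising constant $c_h$ tends to $1+\kappa/2$, so it lies in $[1,2]$. The function $\bar q$ is increasing, and
\begin{equation}\label{eq:doubling}
\bar q(x')\le\Gamma\bar q(x)\quad\text{whenever }x'\le2x,\qquad\Gamma:=2^{k+2}=4h^{-\kappa/2}.
\end{equation}
Let $\eb_\theta=1+\theta h$. Let $Q_\theta$ be the mixture of $q$, with weight $1-p$, and the uniform law on $\{-\eb_\theta,\eb_\theta\}$, with weight $p$. We call observations from the first component \emph{ordinary} and those from the second \emph{extreme}.

For $t\le4a$, we have $\tail_{Q_\theta}(t)\ge p/2\ge(t/4)^\eta/2$. For $4a<t\le1$, the depths in $[t/4,t/2]$ give $\tail_{Q_\theta}(t)\ge(1-p)(t/4)^{2+\kappa}\ge(t/4)^\eta/2$. Also $np\ge nh^{D+2}\to\infty$. So (H1) holds with $c_1=4^{-\eta}/2$.

\emph{Step 2: the target.} Let $\xi_v$ be independent variables with the Laplace density $g(w)\propto h^{\kappa|w|/a}$. With $H=(D+1)/\kappa$, we have
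\begin{equation}\label{eq:laplace}
g(w+u)\ge h^\kappa g(w)\quad\text{for }|u|\le a,\qquad\PP(|\xi_v|>Ha)=h^{D+1}.
\end{equation}
Put $\rho^\alpha=2^{d+2}Ha/L_0$ and $W_0=W_1=W=\sum_{v\in\V_\rho}\xi_v\psi_{\rho,v}$. Since $|\V_\rho|\le Ch^{-D}$, (H2) follows from \eqref{eq:bump} and a union bound. From now on we omit the subscript $\rho$.

To prove (H3), take a Poisson number $N$ of observations, with mean $2n$. The resulting total variation distance is at least $\PP(N\ge n)\TV(P_0,P_1)$, because $N$ has the same law under both hypotheses and observations can be discarded. The order of the observations carries no information, so we regard them as a point process. The ordinary and the extreme input--noise pairs form independent Poisson processes, with input intensities $\nu=2n(1-p)\mu$ and $p'\nu$, where $p'=p/(1-p)$. For large $n$,
\begin{equation}\label{eq:nu}
\nu(U_v)\le h^{-2-\kappa},\qquad\nu(U_v)a^2\le Cc_0^{D+2}\log(1/h),\qquad p'\nu(U_v)\le\lambda:=Ch^{\eta-2-\kappa}.
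\end{equation}
By \eqref{eq:kappa}, $\lambda^2\le Ch^{D+\kappa}$.

Fix $\theta$. We will show that deleting all extreme observations changes the law of the data by $o(1)$ in total variation. This suffices, because the law of the ordinary observations does not depend on $\theta$.

\emph{Step 3: a change of variables on one bump.} Fix $v$ and write $S=S_v$, $U=U_v$ and $\xi=\xi_v$. Let $\Pi$ be a Poisson process on $U\times(-1,1)$ with intensity $\nu(ds)q(z)dz$, independent of $\xi$. Let $P_v$ be the law of the configuration
\[
Y=\{(s,z+\xi\psi_v(s)):(s,z)\in\Pi\}.
\]
Let $\tilde P_v$ be the law obtained by adding extreme observations $(s,\xi\pm\eb_\theta)$, with independent uniform signs and with input intensity $p'\nu$ restricted to $S$.

For $t$ in the dyadic set $\mathcal T=\{2h,4h,8h,\dots,a/2\}$, let $E_t$ be the event that all noise values in $\Pi$ have depth greater than $4t$. Put $F_t=E_t\setminus E_{2t}$ for $t<a/2$, and $F_{a/2}=E_{a/2}$. These $J+2$ events partition $E_{2h}$. Write $Y_s^\pm=Y\cup\{(s,\xi\pm\eb_\theta)\}$, and define finite measures by
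\[
M_t^\pm(\Phi)=\int_S\E\bigl[\mathbf 1_{F_t}\Phi(Y_s^\pm)\bigr]\nu(ds).
\]
We claim that, for all measurable $\Phi\ge0$,
\begin{equation}\label{eq:claim}
M_t^\pm(\Phi)^2\le Ch^{-4-7\kappa}P_v(\Phi^2).
\end{equation}
By symmetry it is enough to treat the plus sign. For $u\in[t,2t]$, define on $E_t$
\[
\Lambda_u=\prod_{(s,z)\in\Pi}\frac{q(z-u\psi_v(s))}{q(z)}>0.
\]
The main inequality is that, for all measurable $\Psi\ge0$,
\begin{equation}\label{eq:switch}
\int_S\int_t^{2t}\E\Bigl[\mathbf 1_{E_t}\frac{g(\xi+u)}{g(\xi)}\,q(\eb_\theta-u)\,\Lambda_u\,\Psi(Y_{s_0}^+)\Bigr]du\,\nu(ds_0)\le P_v(\Psi).
\end{equation}
To prove it, consider the contribution to the left side from $\Pi$ having exactly $r$ points $(s_l,z_l)$, $1\le l\le r$. Writing $w$ for the value of $\xi$, this contribution is
\[
\frac{e^{-\nu(U)}}{r!}\int\mathbf 1_{E_t}\,g(w+u)\,q(\eb_\theta-u)\prod_{l=1}^rq(z_l-u\psi_v(s_l))\,\Psi(Y_{s_0}^+)\;dw\,du\prod_{l=1}^rdz_l\prod_{l=0}^r\nu(ds_l).
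\]
For fixed inputs, substitute
\[
w'=w+u,\qquad z_0'=\eb_\theta-u,\qquad z_l'=z_l-u\psi_v(s_l)\quad(1\le l\le r).
\]
This affine map is invertible and preserves Lebesgue measure. Since $\psi_v(s_0)=1$, the configuration $Y_{s_0}^+$ becomes $\{(s_l,z_l'+w'\psi_v(s_l)):0\le l\le r\}$. The product of the densities becomes $g(w')\prod_{l=0}^rq(z_l')$. Moreover,
\[
\dep{z_0'}=u-\theta h\in[t/2,2t],\qquad\dep{z_l'}>2t\quad(1\le l\le r).
\]
Enlarge the domain of integration to all $s_0,\dots,s_r\in U$, all $w'$, and all $z_0',\dots,z_r'$ such that $z_0'$ has strictly the smallest depth. The integrand is symmetric in the $r+1$ points, so this integral is at most $1/(r+1)$ times the unrestricted one. The resulting bound is the contribution to $P_v(\Psi)$ from $\Pi$ having $r+1$ points. Summing over $r\ge0$ proves \eqref{eq:switch}.

In \eqref{eq:switch} we have $q(\eb_\theta-u)\ge\bar q(t/2)$, and $g(\xi+u)/g(\xi)\ge h^\kappa$ by \eqref{eq:laplace}. Write
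\[
M_t^+(\Phi)=\frac1t\int_S\int_t^{2t}\E\bigl[\mathbf 1_{F_t}\,\Lambda_u^{1/2}\Phi(Y_s^+)\cdot\Lambda_u^{-1/2}\bigr]du\,\nu(ds).
\]
The Cauchy--Schwarz inequality and \eqref{eq:switch} with $\Psi=\Phi^2$ give
\begin{equation}\label{eq:cs}
M_t^+(\Phi)^2\le h^{-\kappa}\nu(S)\,A_t\,P_v(\Phi^2),\qquad A_t:=\sup_{u\in[t,2t]}\frac{\E[\mathbf 1_{F_t}\Lambda_u^{-1}]}{t\,\bar q(t/2)}.
\end{equation}

\emph{Step 4: bounding $A_t$.} Let $0\le w\le2t\le a$ and write $q_w(z)=q(z-w)$. If $\dep z>4t$, then $\dep{z-w}\in[\dep z/2,3\dep z/2]$. So $\Gamma^{-1}\le q/q_w\le\Gamma$ on this set, by \eqref{eq:doubling}. We first show that
\begin{equation}\label{eq:renyi}
\int_{\dep z>4t}\frac{q^2}{q_w}\,dz\le1+Ca^2.
\end{equation}
Use the identity $q^2/q_w=(2q-q_w)+(q-q_w)^2/q_w$ and the following three bounds.
\begin{itemize}
\item The integral of $2q-q_w$ over $\{\dep z>4t\}$ is at most $2-\int_{\dep z>6t}q\le1+Ca^{2+\kappa}$.
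\item On $\{4t<\dep z\le2a\}$, we have $(q-q_w)^2/q_w\le\Gamma q$. The integral over this set is at most $C\Gamma a^{2+\kappa}\le Ca^2$.
\item On $\{\dep z>2a\}$, both depths exceed $a$, where $\bar q(x)=c_hx^{1+\kappa}$. Thus $|q-q_w|\le Ca\dep z^\kappa$ and $q_w\ge(\dep z/2)^{1+\kappa}$. The integral of $(q-q_w)^2/q_w$ over this set is at most $Ca^2\int_0^1x^{\kappa-1}dx\le Ca^2$.
\end{itemize}
This proves \eqref{eq:renyi}.

For a Poisson process $\Pi$ with finite intensity measure $\pi$, a bounded measurable $\phi\ge0$ and a measurable set $A$, the product formula and Mecke's formula \citep{LP17} state that
\[
\E\prod_\Pi\phi=\exp\int(\phi-1)\,d\pi,\qquad\E\Bigl[|\Pi\cap A|\prod_\Pi\phi\Bigr]=\Bigl(\int_A\phi\,d\pi\Bigr)\E\prod_\Pi\phi.
\]
Take $\phi(s,z)=q(z)/q(z-u\psi_v(s))$ when $\dep z>4t$, and $\phi=0$ otherwise. The first formula, \eqref{eq:renyi} and \eqref{eq:nu} give
\[
\E[\mathbf 1_{E_t}\Lambda_u^{-1}]\le\exp(C\nu(U)a^2)\le h^{-\kappa},
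\]
provided that $c_0$ is small enough. We fix $c_0$ in this way.

If $t=a/2$, then $t\bar q(t/2)\ge\Gamma^{-2}a^{2+\kappa}/2$, so $A_t\le Ch^{-2-3\kappa}$. If $t<a/2$, then on $F_t$ some point has depth in $(4t,8t]$. Mecke's formula and \eqref{eq:doubling} give
\[
\E[\mathbf 1_{F_t}\Lambda_u^{-1}]\le h^{-\kappa}\nu(U)\cdot\Gamma\cdot8t\,\bar q(8t)\le8h^{-\kappa}\nu(U)\Gamma^5\,t\,\bar q(t/2).
\]
In both cases $A_t\le Ch^{-2-5\kappa}$. Together with \eqref{eq:cs} and \eqref{eq:nu}, this proves \eqref{eq:claim}.

\emph{Step 5: comparing $P_v$ and $\tilde P_v$.} By \eqref{eq:claim}, each $M_t^\pm$ has a density with respect to $P_v$ whose squared $L^2(P_v)$-norm is at most $Ch^{-4-7\kappa}$. Let $R$ be the density of $\frac{p'}2\sum_{t\in\mathcal T}(M_t^++M_t^-)$. The number of terms is constant, so \eqref{eq:kappa} gives
\[
P_v(R^2)\le Ch^{2\eta-4-7\kappa}\le Ch^{D+\kappa}.
\]
The part of $\tilde P_v$ with no extreme observation is $e^{-p'\nu(S)}P_v$. The part with exactly one extreme observation and on which $E_{2h}$ occurs is $e^{-p'\nu(S)}RP_v$. The remaining part has mass at most $\lambda^2+\lambda\PP(E_{2h}^c)$. By \eqref{eq:kappa},
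\[
\PP(E_{2h}^c)\le\nu(U)\int_{\dep z\le8h}q\le C\nu(U)(8h/a)^k\le C\lambda.
\]
Hence the probability measure $P_v'=(1+R)P_v/(1+P_v(R))$ satisfies
\begin{equation}\label{eq:cell}
\TV(\tilde P_v,P_v')\le Ch^{D+\kappa},\qquad\chi^2(P_v',P_v)=\frac{\operatorname{Var}_{P_v}(R)}{(1+P_v(R))^2}\le Ch^{D+\kappa}.
\end{equation}

\emph{Step 6: combining the bumps.} Divide $\V$ into its $2^d$ classes modulo $2$, in any order. Assign an extreme observation to the class of $v$ if its input lies in $S_v$. Starting from the ordinary observations, add the extreme observations one class at a time.

Consider the addition of a class $\mathcal C$. Condition on the $\xi_v$ with $v\notin\mathcal C$, and on the inputs and signs of the extreme observations already added. These have the same law before and after the addition, so it suffices to bound the expected conditional total variation distance. Subtract the known function $\sum_{v\notin\mathcal C}\xi_v\psi_v$ from the outputs. The data in the disjoint sets $U_v$, $v\in\mathcal C$, and the data outside their union are then independent. The addition does not affect the latter.

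Call $v\in\mathcal C$ \emph{occupied} if $U_v$ contains an extreme observation that was added earlier. This has probability at most $\lambda$. If $v$ is occupied, the addition changes the law of the data in $U_v$ by at most $\lambda$, which bounds the probability of adding a point there. If $v$ is not occupied, the laws before and after the addition are $P_v$ and $\tilde P_v$.

For product measures, total variation is subadditive and $1+\chi^2$ is multiplicative. Also $\TV\le\sqrt{\chi^2}$. By \eqref{eq:cell}, the addition of $\mathcal C$ therefore changes the law of the data by at most
\[
|\V|\lambda^2+C|\V|h^{D+\kappa}+\bigl(\exp(C|\V|h^{D+\kappa})-1\bigr)^{1/2}\le Ch^{\kappa/2}.
\]
There are $2^d$ classes, so the total change tends to zero. This proves (H3).
\end{proof}

\subsection{The third regime}

\begin{prop}\label{prop:3}
For every $\eta>0$, the sequence $(n^{-1/\eta})$ is hard for $\eta$.
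\end{prop}
\begin{proof}
This is the usual two-point argument for an endpoint. Let $p=h^\eta=1/(4n)$. Take $W_0=0$ and $Q_0$ uniform on $\{-1,1\}$. Take $W_1=h$, and let $Q_1$ give mass $(1-p)/2$ to each of $-1-h$ and $1-h$, and mass $p$ to $1+h$. Then $\tail_{Q_0}\ge1/2$. Also $\tail_{Q_1}(t)\ge p\ge(t/2)^\eta$ for $t\le2h$, and $\tail_{Q_1}(t)\ge1/4$ for $t>2h$. So (H1) and (H2) hold. The laws of one observation differ by $p$ in total variation, which gives $\TV(P_0,P_1)\le np=1/4$.
\end{proof}

\section{Technical Lemmas}

\begin{lem}\label{lem:scale}
For each $c_1>0$ there is $\varsigma>0$, depending only on $c_1,\eta,\gamma,B$, with the following property. If $e\sim Q$, where $0<\eb(Q)\le2$ and $\tail_Q(t)\ge c_1t^\eta$ on $(0,1]$, then the law of $\varsigma e$ belongs to $\Q$.
\end{lem}
\begin{proof}
The function $\tail_Q$ is non-decreasing and equals one for $t>4$. So $\tail_Q(t)\ge\min\{1,c_1(t/4)^\eta\}$ for all $t>0$. Choose $\varsigma\le B/2$ with $c_1(4\varsigma)^{-\eta}>\gamma$. For $0<t<\bar\epsilon$ we have $\gamma t^\eta<1$, and therefore $\tail_Q(t/\varsigma)>\gamma t^\eta$.
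\end{proof}

\begin{lem}\label{lem:smooth}
Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates with density $\varphi(z)\propto\exp(-1/(1-z^2))$ on $(-1,1)$. Let $w\in\mathbb R^N$, and let $\Phi:\mathbb R^N\to[0,1]$ be measurable. Then $G(u)=\E\Phi(Z+uw)$ is smooth, and for every integer $k\ge1$,
\[
\sup_u|G^{(k)}(u)|\le C_k\|w\|_2^k,
\]
where $C_k$ depends only on $k$.
\end{lem}
\begin{proof}
Extended by zero, $\varphi$ is smooth and has compact support. On $(-1,1)$, the function $\ell_r=\varphi^{(r)}/\varphi$ is rational with poles only at $\pm1$. So $\ell_r(Z_1)$ has all moments, and $\E\ell_r(Z_1)=\int\varphi^{(r)}=0$ for $r\ge1$. Differentiating $G(u)=\int\Phi(z)\prod_i\varphi(z_i-uw_i)\,dz$ gives $|G^{(k)}(u)|\le\E|S|$, where, in multi-index notation,
\[
S=\sum_{|\mathbf r|=k}\frac{k!}{\mathbf r!}\,w^{\mathbf r}\prod_i\ell_{r_i}(Z_i).
\]
In the expansion of $\E S^2$, the term indexed by $(\mathbf r,\mathbf r')$ vanishes unless the two multi-indices have the same support. In that case $\mathbf r+\mathbf r'$ has at most $k$ non-zero entries, each at least $2$, and the term is at most $C_k|w^{\mathbf r+\mathbf r'}|$ in absolute value. Each value of $\mathbf r+\mathbf r'$ arises from at most $C_k$ pairs. Hence
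\[
\E S^2\le C_k\sum_{j=1}^k\ \sum_{\substack{m_1+\dots+m_j=2k\\m_1,\dots,m_j\ge2}}\ \prod_{l=1}^j\|w\|_{m_l}^{m_l}\le C_k\|w\|_2^{2k},
\]
since $\|w\|_m\le\|w\|_2$ for $m\ge2$. The claim follows from $\E|S|\le(\E S^2)^{1/2}$.
\end{proof}

\end{document}
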